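# The Worst-Case Order of Newton's Method for Generalized Variational Inequalities with Constant Linearization on the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for $0\in f(x)+T(x)$ in $\mathbb R^n$ is studied under the hypotheses of Robinson's implicit-function theorem for polyhedral maximal monotone $T$. These require $f$ to have a single positive semidefinite linearization along a bounded solution set. For $f$ of Hölder smoothness $s\in(2,3]$, the distance to that set has worst-case order exactly $s-1$. With only a Lipschitz derivative, the method can run into a cycle from points arbitrarily near the solution set, even for a convex program in two variables. If $f$ is the gradient of a convex function and its linearization stays constant slightly beyond the solution set, within its affine hull, then local convergence is guaranteed exactly when $s>(1+\sqrt5)/2$. The worst-case order is then $\min\{2,s-1/s\}$.

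## 1. Introduction

This paper concerns the solution of

$$0\in f(x)+T(x), \tag{1.1}$$

where $f$ maps an open set $N\subset\mathbb R^n$ differentiably into $\mathbb R^n$ and $T$ is maximal monotone. Write $Lf_x(y):=f(x)+f'(x)(y-x)$. A Newton step leads from $x$ to a solution $x'$ of

$$0\in Lf_x(x')+T(x'). \tag{1.2}$$

An important case is $f=\nabla\varphi$ and $T=\partial\psi_C$, where $\varphi$ is convex and $\psi_C$ is the indicator function of a polyhedral convex set $C$. The step then minimizes the second-order Taylor polynomial of $\varphi$ over $C$.

Robinson [10, Th. 2] proved that the solutions of (1.1) are stable, without having to be isolated, under the following hypothesis.

> **(H)** $T$ is maximal monotone and polyhedral (its graph is a finite union of polyhedral convex sets). For some positive semidefinite matrix $A$, not necessarily symmetric, and some vector $a$, the set $X_0:=\{x\mid 0\in Ax+a+T(x)\}$ is a nonempty bounded subset of $N$, and $Lf_z(\cdot)=A(\cdot)+a$ for every $z\in X_0$.

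He deduced that Newton's method converges quadratically if $f'$ is Lipschitzian and the variables that are undetermined at the solution enter $f$ linearly [10, Th. 3]. We ask how much of that result follows from (H) alone.

With the same smoothness, not even convergence follows. One more derivative restores quadratic convergence, and no smaller increase does. Convex minimization problems behave better if the linearization remains nearly constant past the relative boundary of $X_0$, and we determine the gain exactly.

The later analyses of Josephy [7] and Bonnans [3] treat isolated solutions. Fischer [5], [6] developed frameworks for nonisolated solutions and applied them to modified subproblems. Wright [13] showed that an unmodified step may give only a linear reduction when Lagrange multipliers are not unique, but in his example the linearization varies over the solution set, so (H) fails. Recent results under error bounds [14], [9], [8] add a damping term to (1.2). To our knowledge, the order of the unmodified method under (H) has not been determined before.

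Section 2 states the results on order and proves the upper estimates. Section 3 constructs the matching examples. Section 4 applies one of them to find how much damping is needed when $f'$ is merely Lipschitzian.

## 2. Main results

Under (H) the set $X_0$ is compact and convex. Let $d(x)$ be the Euclidean distance from $x$ to $X_0$.

**DEFINITION 1:** Let $s=j+\alpha$, with $j$ an integer and $0<\alpha\le1$. A function has *smoothness $s$* if it is $j$ times differentiable and its $j$-th derivative is locally Hölder continuous with exponent $\alpha$.

Thus smoothness 2 means that $f'$ is locally Lipschitzian.

**DEFINITION 2:** Assume (H), and let $2<m<\infty$. We call $f$ *flat of order $m$* if $\|f'(z)-A\|\le c\,d(z)^{m-2}$ for some $c$ and all $z\in\operatorname{aff}X_0$ near $X_0$. It is *flat of order $\infty$* if $f'(z)=A$ for all such $z$.

We shall see that smoothness $s\in(1,3]$ already implies flatness of order $s+1$.

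**DEFINITION 3:** The Newton step has *order $q$* if there are $\delta,c>0$ with the following property. Whenever $d(x)$ is small enough, (1.2) has a solution with $d(x')\le\delta$, and every such solution satisfies $d(x')\le c\,d(x)^q$.

If $q>1$, iterates selected in this way from a start near $X_0$ exist for all $k$, and $d(x_k)\to0$ with Q-order at least $q$. For $s+1\le m\le\infty$ put

$$q(s,m):=\Bigl(s-\frac1s\Bigr)\Bigl(1-\frac1m\Bigr).$$

This number increases with $m$, from $q(s,s+1)=s-1$ to $q(s,\infty)=s-1/s$.

**THEOREM 1:** *Assume (H), and let $f$ have smoothness $s\in(1,3]$.*

*a. The Newton step has order $s-1$.*

*b. Suppose also that $f$ is the gradient of a convex function on a convex neighborhood of $X_0$, and is flat of order $m\in[s+1,\infty]$. Then the Newton step has order $\min\{2,q(s,m)\}$.*

The ceiling 2 is attained already by the scalar equation $u+u^2=0$. For the other examples we write $x=(u,v)\in\mathbb R^2$ and take

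$$C:=\mathbb R\times[-\tfrac12,\tfrac12],\quad T:=\partial\psi_C,\quad A:=\operatorname{diag}(1,0),\quad a:=0,\quad N:=(-1,1)\times(-\tfrac32,\tfrac32). \tag{2.1}$$

Then $X_0=\{0\}\times[-\frac12,\frac12]$.

**THEOREM 2:** *Let $s\in(1,3]$ and $m\in[s+1,\infty]$, with $q:=q(s,m)\le2$. For the data (2.1) there is a convex function $\varphi$ on $N$ such that $f:=\nabla\varphi$ satisfies (H), has smoothness $s$, is flat of order $m$, and has the following property.*

*a. If $q>1$, there are points $x_k\in C\cap N$ $(k\ge0)$ with $0<d(x_{k+1})=d(x_k)^q\to0$.*

*b. If $q\le1$, there are points $x_k\in(C\cap N)\setminus X_0$ $(k=2,1,0,-1,\dots)$ with $x_2=x_0$ and with $d(x_k)\to0$ as $k\to-\infty$.*

*In both cases, $x_{k+1}$ is the only solution of (1.2) for every $x$ in some neighborhood of $x_k$ relative to $C$.*

So the behavior occurs on an open set of starting points, and no rule for choosing among solutions of (1.2) can prevent it. In case (b) that open set comes arbitrarily close to $X_0$, and every sequence started in it ends in the same two-cycle.

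The gain in Theorem 1(b) requires $f$ to be both monotone and a gradient.

**THEOREM 3:** *Let $s\in(1,3]$ and $q:=s-1$. For the data (2.1) there is a monotone $f$ that satisfies (H), has smoothness $s$, is flat of order $\infty$, and has Newton iterates as described in Theorem 2. The same is true with "monotone" replaced by "a gradient."*

For problems satisfying (H) with $1<s\le3$, the three theorems give these exact thresholds.

| Further assumptions on $f$ | Local convergence guaranteed iff | Worst-case order in that range | Quadratic convergence guaranteed iff |
|---|---|---|---|
| None | $s>2$ | $s-1$ | $s=3$ |
| Gradient of a convex function | $s>2$ | $s-1$ | $s=3$ |
| Monotone, flat of order $\infty$ | $s>2$ | $s-1$ | $s=3$ |
| Gradient of a convex function, flat of order $\infty$ | $s>\frac{1+\sqrt5}2$ | $\min\{2,s-\frac1s\}$ | $s\ge1+\sqrt2$ |

For instance, a Lipschitz Hessian gives worst-case order $3/2$ in the last class.

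We use the following special case of [10, Th. 2], in which the parameter space is the space of affine maps; see also [11], [12].

**LEMMA 1 (Robinson):** *Let $T,A,a,X_0$ be as in (H). There are $\delta,\lambda>0$ such that:*

*i. For every affine map $F$ near enough to $A(\cdot)+a$, the inclusion $0\in F(x')+T(x')$ has a solution with $d(x')\le\delta$, and every such solution satisfies*
$$d(x')\le\lambda\max_{z\in X_0}\|F(z)-Az-a\|.$$

*ii. If $y$ is small enough and $y\in Ax'+a+T(x')$, then $d(x')\le\lambda\|y\|$.*

**PROOF OF THEOREM 1:** We work in a fixed compact convex neighborhood of $X_0$. The letter $c$ denotes constants independent of the points considered. Put $\rho(x):=f(x)-Ax-a$, so that $\rho$ and $\rho'$ vanish on $X_0$.

As $d(x)\to0$, the affine map $Lf_x$ tends to $A(\cdot)+a$. By Lemma 1(i), it is enough to estimate $L\rho_x(z)$ uniformly for $z\in X_0$. Let $\bar x$ be the projection of $x$ on $X_0$, and write $d:=d(x)$ and $e:=z-\bar x$. We may assume that $d$ is small and positive. We have

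$$L\rho_x(z)=[L\rho_x(\bar x)-\rho(\bar x)]+\rho'(x)e,$$

and therefore

$$\|L\rho_x(z)\|\le c\,d^{\min\{s,2\}}+\|\rho'(x)e\|. \tag{2.2}$$

In the setting of [10, Th. 3] the last term is zero. Here it must be estimated.

*Part (a).* If $s\le2$, then $\|\rho'(x)e\|\le c\,d^{s-1}$ by Hölder continuity. If $s>2$, differentiate the identity $\rho'(\bar x+te)=0$, $0\le t\le1$, at $t=0$ to obtain $\rho''(\bar x)[e,\cdot]=0$. The function $\rho'(\cdot)e$ thus has smoothness $s-1$ and vanishes at $\bar x$ together with its derivative. The same estimate follows, and (2.2) proves (a).

The vectors $e\in X_0-\bar x$ span the subspace parallel to $\operatorname{aff}X_0$. Hence, for $s>2$, the derivative of $\rho'$ along that subspace vanishes on $X_0$. This justifies the remark after Definition 2, which for $s\le2$ is just Hölder continuity.

*Part (b).* Now $f=\nabla\varphi$ and $A$ is symmetric. Thus $\rho=\nabla r$, where

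$$r(x):=\varphi(x)-\tfrac12\langle Ax,x\rangle-\langle a,x\rangle-\text{const},$$

and the constant can be chosen so that $r=0$ on $X_0$. Monotonicity of $T$ at $z$ and $\bar x$ gives $\langle Ae,e\rangle\le0$, so $\langle Ae,e\rangle=0$. Consequently $r$ is convex on segments parallel to $e$.

We compare the directional derivative $g(y):=\langle\nabla r(y),e\rangle$ with the difference $G(y):=r(y+e)-r(y)$. Let $\tau:=d^{(s+1)/m}$ if $m<\infty$, and let $\tau$ be a small fixed positive number if $m=\infty$. In either case $d\le\tau\le1$. For $y=\bar x+w$ with $\|w\|\le2d$, convexity gives

$$0\le G(y)-g(y)\le\Delta(w):=r(y+e)-r(y)-\frac{r(y)-r(y-\tau e)}{\tau}. \tag{2.3}$$

Since also $\Delta(-w)\ge0$, we have $\Delta(w)\le\Delta(w)+\Delta(-w)$. The right side is a linear combination, with coefficients at most $2/\tau$ in absolute value, of the three sums

$$r(b+w)+r(b-w),\qquad b\in\{z,\ \bar x,\ \bar x-\tau e\}.$$

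The function $r$ has smoothness $s+1\le4$, and the odd terms in its Taylor expansion cancel. Hence

$$|r(b+w)+r(b-w)|\le2|r(b)|+4\|r''(b)\|d^2+c\,d^{s+1}.$$

The first two terms vanish for $b=z$ and $b=\bar x$. If $m=\infty$, they vanish for $b=\bar x-\tau e$ as well. If $m<\infty$, flatness gives $\|r''\|\le c\tau^{m-2}$ on the segment from $\bar x$ to $\bar x-\tau e$, so both terms are at most $c\tau^m=c\,d^{s+1}$. By (2.3),

$$|G(y)-g(y)|\le c\eta\quad\text{for }\|y-x\|\le d,\qquad\text{where }\eta:=d^{(s+1)(1-1/m)}. \tag{2.4}$$

For these $y$, both $y$ and $y+e$ lie within $2d$ of $X_0$, so

$$\|\nabla G(y)\|=\|\rho(y+e)-\rho(y)\|\le c\,d^{\min\{s,2\}}. \tag{2.5}$$

We finish with an interpolation of the classical Landau–Kolmogorov kind. Put $\ell:=\eta^{1/s}$. Then $\ell\le d$, because $m\ge s+1$. Since $g$ has smoothness $s\le3$, with constants uniform in $e$, every unit vector $\theta$ satisfies

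$$|\langle\nabla g(x),\theta\rangle|\le\frac{|g(x+\ell\theta)-g(x-\ell\theta)|}{2\ell}+c\,\ell^{s-1}\le c\bigl(d^{\min\{s,2\}}+\eta/\ell+\ell^{s-1}\bigr),$$

by (2.4) and (2.5). Here $\nabla g(x)=\rho'(x)e$ and $\eta/\ell=\ell^{s-1}=d^{q(s,m)}$. As $q(s,m)<s$, inequality (2.2) completes the proof. ∎

## 3. Convex functions with prescribed Newton steps

We alter the function $\frac12u^2$ in a sequence of disjoint vertical strips, one for each iterate. Prescribing derivatives along an intended sequence is a familiar way of building worst cases [4], and planar convex counterexamples for other methods appear in [2]. Here the alterations must preserve convexity and attain the exponents of Theorem 1. Each consists of a ridge, which supplies curvature in $v$, and a small patch, which uses that curvature to install a nearly singular Hessian. The patch is attached by the standard device of a smoothed maximum (see, e.g., [1]).

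Fix $C^\infty$ functions of one variable as follows.

- $0\le\chi\le1$, with $\chi=1$ on $[-\frac18,\frac18]$ and $\chi=0$ outside $[-\frac14,\frac14]$.
- $0\le\zeta\le1$, with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$.
- $\omega\ge0$, with $\omega(\xi)=0$ for $|\xi|\le\frac12$ and $\omega(\xi)=\frac32\xi^2$ for $|\xi|\ge1$.
- $M$ is convex, with $M(w)=0$ for $w\le-\frac12$ and $M(w)=w$ for $w\ge\frac12$. Thus $0\le M'\le1$.

Let $\Gamma$ be the $C^4$ convex function with $\Gamma=0$ on $(-\infty,-4]$ and $\Gamma''(\sigma)=(\sigma+4)^3\exp(-\sigma)$ for $\sigma\ge-4$. Its derivatives of orders one to four are bounded, and

$$\Gamma''\ge4\ \text{ on }[-3,3],\qquad(\Gamma')^2\le c\,\Gamma''\ \text{ on }(-\infty,1]. \tag{3.1}$$

One alteration depends on the present distance $h$, the next distance $\mu$, and two lengths $\ell$ and $\tau$. We require

$$0<h\le\varepsilon,\qquad0<\mu\le2h,\qquad0<\ell\le\varepsilon h,\qquad h\le\tau\le1, \tag{3.2}$$

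where $\varepsilon\le1/24$ will be an absolute constant. Put

$$t:=v-\tfrac12,\qquad\xi:=(u-h)/\ell,\qquad\sigma:=t/\ell,\qquad E:=\mu\ell\tau.$$

Note that $E\le2\varepsilon h^2$. The ridge is

$$R(u,v):=\chi\Bigl(\frac{u-h}h\Bigr)^2p(t),\qquad p(t):=\mu\ell\,\bigl[\ell\,\Gamma(t/\ell)+\tau\,\Gamma(t/\tau)\bigr]\,\zeta(t/\tau).$$

On the disc $D:=\{(u,v)\mid\xi^2+\sigma^2\le9\}$, both cutoffs equal 1. The patch is $S:=\mu\ell^2M(W)$ on $D$ and $S:=0$ elsewhere, where

$$W:=1-\xi\sigma+\tfrac58\mu\sigma^2-\omega(\xi)-P(\sigma),\qquad P(\sigma):=\frac{p(\ell\sigma)-p(0)-p'(0)\ell\sigma}{\mu\ell^2}.$$

By (3.1), $P(\sigma)\ge2\sigma^2$ for $|\sigma|\le3$. Together with $\omega(\xi)\ge\frac32(\xi^2-1)$ and $\frac58\mu\le\frac12$, this gives $W\le\frac52-\xi^2-\sigma^2$ on $D$. Hence $S$ vanishes near the boundary of $D$, and both $R$ and $S$ are $C^4$ on the plane. They vanish unless $|u-h|\le h/4$.

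**LEMMA 2:** *There are absolute constants $\varepsilon\in(0,1/24]$, $c_0>0$ and $c_1\in(0,1)$ such that (3.2) implies the following.*

*i. We have $|\partial_u^jR|\le c_0Eh^{-j}$ for $j\le4$, and $|\partial_u^j\partial_vR|\le c_0Eh^{-j-1}$ for $j\le3$. Every partial derivative of $S$ of order $j\le4$, and every such derivative of $R$ that involves $v$, is bounded by $c_0\mu\ell^{2-j}$.*

*ii. The Hessian of $\frac12u^2+R+S$ is positive semidefinite where $t\le\tau$. Where $t\ge\tau$, it becomes so after $\operatorname{diag}(0,c_0E/\tau^2)$ is added.*

*iii. The Jacobian of the vector field $(u,R_v)+\nabla S$ is positive semidefinite where $t\le\tau$.*

*iv. Within distance $c_1\ell$ of $(h,\frac12)$ we have $R_u=0$, and $\frac12u^2+R+S$ differs by a constant from*
$$Q(u,v):=\tfrac12u^2-\mu(u-h)t+\tfrac58\mu^2t^2+p'(0)t.$$
*Here $0\le p'(0)\le c_0\mu\ell$.*

**PROOF:** In this proof $c$ denotes absolute constants that do not depend on $\varepsilon$.

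For $t\le2\tau$, the bracket in the definition of $p$ is at most $c\tau$, and its $j$-th derivative is bounded by $c\ell^{1-j}$ for $1\le j\le4$. Since $\ell\le\tau$, Leibniz's rule gives

$$|p|\le cE,\qquad|p^{(j)}|\le c\mu\ell^{2-j}\quad(1\le j\le4). \tag{3.3}$$

Differentiating $R$ in $u$ costs a factor $c/h$. The bounds on $R$ in (i) follow, because $\ell\le h$ and $\mu\ell=E/\tau\le E/h$. By (3.3), $W$ and its derivatives in $(\xi,\sigma)$ up to order four are bounded on $D$ by an absolute constant. This gives the bounds on $S$.

Since $W=1$ at the center of $D$, it also shows that $W>\frac12$ and $|\xi|<\frac12$ on a concentric disc of radius $c_1\ell$. There $S=\mu\ell^2W$ and $\omega(\xi)=0$, which proves (iv).

For (ii) and (iii) we consider three regions.

*On $D$.* Here $R=p(t)$, so (iii) is the same assertion as (ii). The Hessian equals

$$(1-M')\begin{pmatrix}1&0\\0&p''\end{pmatrix}+M'\begin{pmatrix}1-\mu\omega''&-\mu\\-\mu&\frac54\mu^2\end{pmatrix}+\mu M''\,\nabla W\,\nabla W^{T},$$

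where $\nabla W$ is taken in $(\xi,\sigma)$. For small $\varepsilon$ we have $\mu\omega''\le\frac15$, and then all three terms are positive semidefinite.

*Outside $D$, with $t\le\tau$.* Here $S=0$. If $t\le0$, then $\Gamma'(t/\ell)\le\Gamma'(t/\tau)$. If $t\ge0$, then $\Gamma'(t/\ell)\le c\,\Gamma'(0)\le c\,\Gamma'(t/\tau)$. Thus $0\le p'\le c\mu\ell\,\Gamma'(t/\tau)$. Also $p''\ge\mu\ell\,\Gamma''(t/\tau)/\tau$, so (3.1) yields $(p')^2\le cEp''$. Therefore

$$|R_{uu}|\le cE/h^2\le c\varepsilon,\qquad R_{uv}^2\le c\chi^2(p')^2/h^2\le c\varepsilon\,\chi^2p''=c\varepsilon R_{vv}.$$

For small $\varepsilon$ we obtain $1+R_{uu}\ge\frac12$ and $R_{uv}^2\le\frac12R_{vv}$. These inequalities imply both (ii) and (iii).

*Where $t\ge\tau$.* Again $S=0$ and $1+R_{uu}\ge\frac12$. The bracket in $p$ is convex, so only the terms containing derivatives of $\zeta$ can make $p''$ negative. Hence $R_{vv}\ge-c\mu\ell/\tau=-cE/\tau^2$. Moreover,

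$$R_{uv}^2\le c(\mu\ell/h)^2=cE^2/(\tau h)^2\le cE/\tau^2.$$

For $c_0$ large enough, $R_{vv}+c_0E/\tau^2\ge2R_{uv}^2$, which proves (ii). ∎

The next lemma computes the step. It allows a damping parameter $\gamma$, which will be zero until Section 4.

**LEMMA 3:** *Let $x=(u,v)\in C$ lie within $c_1\ell$ of $(h,\frac12)$, and let $0\le\gamma\le\mu h/4$. Then the unique minimizer of $Q(\cdot)+\frac\gamma2\|\cdot-x\|^2$ over $C$ is a point $(u',-\frac12)$ with $0\le u'+\mu\le4\gamma h$.*

**PROOF:** The Hessian of $Q$ is positive definite, with determinant $\mu^2/4$. On the edge $v=-\frac12$, the $u$-derivative of the objective vanishes at $u'=(\gamma u-\mu)/(1+\gamma)$. We have

$$u'+\mu=\frac{\gamma(u+\mu)}{1+\gamma}\in[0,4\gamma h].$$

The $v$-derivative at $(u',-\frac12)$ is

$$\mu h-\tfrac14\mu^2-\mu(u'+\mu)+p'(0)-\gamma(v+\tfrac12)\ \ge\ \tfrac12\mu h-8\gamma h^2-\gamma\ \ge\ 0.$$

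These are the optimality conditions on the lower edge of $C$. ∎

**PROOF OF THEOREM 2:** If $q<1$, then $s<2$. The continuous function $s'\mapsto q(s',\max\{m,s'+1\})$ takes the value 1 at some $s'\in(s,2]$, and an example for these larger parameters also serves for $(s,m)$. We may therefore assume $1\le q\le2$.

*Choice of parameters.* Take a small $h_0\in(0,\varepsilon]$.

- If $q>1$, use the indices $k\ge0$ and put $h_{k+1}:=h_k^q$, with $h_0$ so small that $h_{k+1}\le h_k/2$.
- If $q=1$, use the indices $k\le1$ and put $h_k:=2^kh_0$ for $k\le0$, and $h_1:=h_2:=h_0$.

Set $x_k:=(-1)^k(h_k,\frac12)$, so that $d(x_k)=h_k$. Let $R_k,S_k$ be the ridge and patch with parameters

$$h=h_k,\qquad\mu_k:=h_{k+1},\qquad\ell_k:=\varepsilon h_k^{q/(s-1)},\qquad\tau_k:=h_k^{(s+1)/m},$$

where $\tau_k=1$ if $m=\infty$. These satisfy (3.2), because $q\ge\max\{1,s-1\}$ and $m\ge s+1$. From $\mu_k\le2h_k^q$ and $q+q/(s-1)=(s+1)(1-1/m)$ we obtain

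$$\mu_k\le c\,\ell_k^{s-1},\qquad E_k\le h_k^{s+1}. \tag{3.4}$$

Constants may now depend on $\varepsilon$, $s$ and $m$, but not on $k$. Define

$$\varphi(x):=\tfrac12u^2+c_0\bigl(|v|-\tfrac12\bigr)_+^m+\sum_k(R_k+S_k)\bigl((-1)^kx\bigr), \tag{3.5}$$

omitting the middle term if $m=\infty$. The $k$-th summand is supported in the strip $\frac34h_k\le(-1)^ku\le\frac54h_k$. These strips are pairwise disjoint and miss the line $u=0$.

*Smoothness.* Write $s+1=j+\alpha$, with $j\in\{2,3\}$ and $0<\alpha\le1$. By Lemma 2(i) and (3.4), all derivatives of $R_k$ and $S_k$ of order at most $j$ are bounded by $ch_k^\alpha$. The series therefore converges in $C^j$, and its sum vanishes on $u=0$ together with these derivatives.

Let $F$ be a partial derivative of order $j$ of $R_k$ or $S_k$. The same bounds give

$$|F|\le c\nu^\alpha,\qquad\|\nabla F\|\le c\nu^{\alpha-1},$$

where $\nu=h_k$ if $F=\partial_u^jR_k$ and $\nu=\ell_k$ otherwise. Hence

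$$|F(x)-F(y)|\le c\min\{\nu^\alpha,\ \nu^{\alpha-1}\|x-y\|\}\le c\|x-y\|^\alpha.$$

Two points meet at most two strips, so the sum of the series has smoothness $s+1$. So does the middle term of (3.5), since $m\ge s+1$. Thus $f=\nabla\varphi$ has smoothness $s$.

On the line $u=0$, only the first two terms of (3.5) contribute to $f$ and $f'$. It follows that (H) holds and that $f$ is flat of order $m$.

*Convexity.* Outside the strips the Hessian of $\varphi$ is plainly positive semidefinite. In the $k$-th strip, put $t:=(-1)^kv-\frac12$. Lemma 2(ii) settles the points with $t\le\tau_k$. If $m=\infty$, these include all points of $N$ in the strip. If $m<\infty$ and $t\ge\tau_k$, the middle term contributes to $\varphi_{vv}$ at least

$$c_0\tau_k^{m-2}=c_0h_k^{s+1}/\tau_k^2\ge c_0E_k/\tau_k^2,$$

which is the amount required in Lemma 2(ii). Hence $\varphi$ is convex on $N$.

*The iterates.* Let $D_k:=\{x\in C\mid\|x-x_k\|<c_1\ell_k\}$. The middle term of (3.5) and its first two derivatives vanish on $C$. For even $k$ and $x\in D_k$, Lemma 2(iv) therefore gives $Lf_x=\nabla Q$. By Lemma 3 with $\gamma=0$, the only solution of (1.2) is $(-\mu_k,-\frac12)=x_{k+1}$. The reflection $x\mapsto-x$ gives the same conclusion for odd $k$. ∎

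**PROOF OF THEOREM 3:** An example for $s=2$ also serves for $s<2$, so let $2\le s\le3$.

For the gradient example, use (3.5) with $m=s+1$ and delete the middle term. That term was needed only for convexity, and without it $f$ is flat of order $\infty$.

For the monotone example, take $h_k$ and $\mu_k$ as before with $q=s-1$, and put $\ell_k:=\varepsilon h_k$ and $\tau_k:=1$. Define

$$f(x):=(u,0)+\sum_k(-1)^kV_k\bigl((-1)^kx\bigr),\qquad V_k:=(0,\partial_vR_k)+\nabla S_k.$$

The first inequality of (3.4) still holds. In the proof of smoothness, the second was used only for $R_k$ and its pure $u$-derivatives, and these no longer occur. So $f$ has smoothness $s$, satisfies (H), and is flat of order $\infty$. It is monotone on $N$ by Lemma 2(iii). By Lemma 2(iv) and Lemma 3, the Newton step again sends $D_k$ to $x_{k+1}$. ∎

## 4. An application: the amount of damping needed

Suppose that $f$ is monotone and has smoothness 2. The usual remedy for nonisolated solutions is to replace (1.2) by

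$$0\in Lf_x(x')+\gamma(x'-x)+T(x'), \tag{4.1}$$

which has exactly one solution when $\gamma>0$. Under (H), the critical size of $\gamma$ is $d(x)^2$.

**THEOREM 4:** *a. Assume (H), with $f$ monotone and of smoothness 2. There is a constant $c$ such that, if $d(x)>0$ is small and $d(x)^2\le\gamma\le1$, then the solution of (4.1) satisfies*
$$d(x')\le c\Bigl(\gamma+\frac{d(x)^2}{\gamma}\Bigr)d(x).$$
*In particular, the distances converge locally and superlinearly to zero under any rule for which $\gamma\to0$ and $\gamma/d(x)^2\to\infty$ as $d(x)\to0$.*

*b. For the data (2.1) there is a convex $\varphi$ such that $f=\nabla\varphi$ satisfies (H), has smoothness 2, and has the following property. From certain starting points arbitrarily near $X_0$, every sequence generated by (4.1) with $0\le\gamma\le d(x)^2/5$ at each step eventually stays at least a fixed positive distance from $X_0$.*

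**PROOF:** For (a), let $\bar x$ and $d$ be as in Section 2, and put $F(\cdot):=Lf_x(\cdot)+\gamma(\cdot-x)$. Then $\|f(\bar x)-F(\bar x)\|\le cd^2+\gamma d$. Since $-F(x')\in T(x')$ and $-f(\bar x)\in T(\bar x)$, monotonicity gives

$$\gamma\|x'-\bar x\|^2\le\langle F(x')-F(\bar x),x'-\bar x\rangle\le\langle f(\bar x)-F(\bar x),x'-\bar x\rangle.$$

Hence $\|x'-\bar x\|\le cd^2/\gamma+d$. The vector

$$y:=Ax'+a-F(x')=f(\bar x)-F(\bar x)+\bigl(A-f'(x)-\gamma I\bigr)(x'-\bar x)$$

belongs to $Ax'+a+T(x')$. Using $2d\le\gamma+d^2/\gamma$, we find

$$\|y\|\le c(d^2+\gamma d+d^3/\gamma)\le c(\gamma+d^2/\gamma)d.$$

This is small when $d$ is small, so Lemma 1(ii) proves (a).

For (b), take (3.5) with $s=2$, $m=3$ and $h_0^2<c_1\varepsilon$. Then $q=1$, $\ell_k=\varepsilon h_k$ and $\mu_k\ge h_k$. On $D_k$ we have $d(x)\le\frac{25}{24}h_k$, so $\gamma\le\mu_kh_k/4$. By Lemma 3,

$$\|x'-x_{k+1}\|\le4\gamma h_k\le h_{k+1}h_k^2<c_1\varepsilon h_{k+1}.$$

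Thus the step sends $D_k$ into $D_{k+1}$, where $D_2:=D_0$. A sequence started in any $D_k$ eventually alternates between $D_0$ and $D_1$, on which $d\ge h_0/2$. ∎

The methods of [14], [9], [8] take $\gamma$ proportional to a power $\beta$ of the residual $\|x-(I+T)^{-1}(x-f(x))\|$. Under a Lipschitz error bound this residual is comparable to $d(x)$. With such a bound and a Lipschitz derivative, Lee and Wright [8, Th. 2.3] prove Q-superlinear convergence for $0<\beta<3/2$, without assuming (H). For monotone problems that also satisfy (H), with exact steps, Theorem 4(a) extends the range to $0<\beta<2$.

No such theorem can cover $\beta>2$. On the sets $D_k$ in the proof of (b), Lemma 2(iv) gives $f(x)=(u,0)+O(h_k^2)$, so for small $h_0$ the residual is at most $\|f(x)\|\le2d(x)$. For any $\beta>2$ and any constant of proportionality, a sufficiently small $h_0$ therefore gives $\gamma\le d(x)^2/5$ on all these sets, and the full-step iteration fails to converge.
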